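\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\C}{\mathcal C}
\renewcommand{\Re}{\operatorname{Re}}

\title[Pointwise behaviour of location-modulation mixtures]{Pointwise behaviour of symmetric Gamma location-modulation mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Location-modulation mixtures are known to give nearly minimax posterior rates in mean square. We show that they can nevertheless be inconsistent at almost every point, and that for the Gaussian window this happens at a generic continuous regression function. On H\"older classes of order $\beta$ in dimension $d$ we find the exact interior $L^p$ rate, $(\log n/n)^{(\beta-d/2+d/p)/(2\beta+d)}$, which is polynomially suboptimal for every $p>2$. Below smoothness $d/2$, the posterior can grow a spike of unbounded height in a region where the true function is zero.
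\end{abstract}

\maketitle

\section{Introduction}

Kernel mixture priors for regression, as developed by \citet{WCT} and \citet{NB}, represent the unknown function as
\begin{equation}\label{eq:mix}
f(\cdot)=\int K_\theta(\cdot)\,Q(d\theta),
\end{equation}
with $Q$ a signed random measure. Taking $Q$ to be a symmetric Gamma process, \citet{NB} compared location-scale kernels with \emph{location-modulation} kernels, which are translates of a fixed window multiplied by plane waves. For the latter they obtained the adaptive rate $n^{-\beta/(2\beta+d)}$, up to logarithms. This is better than their bound for the former, and they suggested the prior for that reason. Their results, like those of \citet{NR} on related mixtures, are in mean square. A posterior is also used to read off the function at a point and to draw credible bands, so we ask: is the location-modulation posterior right locally?

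Local and global performance are known to differ. Wavelet spike-and-slab priors attain the minimax supremum norm rate \citep{HRS,YRR}. Sieve priors lose a power of $n$ at a point over Sobolev balls \citep{AGR}, where no estimator is optimal for both losses \citep{CLZ}, and Gaussian process priors fail to adapt to local smoothness \citep{RR}. These negative results concern rates. We find a failure of consistency, on classes where an ordinary kernel smoother converges uniformly. We know of no earlier local result for location-modulation mixtures.

The closest earlier work is in harmonic analysis. Keeping the $k$ largest Fourier coefficients of a function can lose a factor $k^{1/2-1/p}$ in $L^p$ \citep{Tem}, and the resulting sums can diverge, even almost everywhere \citep{K96,K99,CF}. Those results suggested our exponent and the shape of our counterexamples. They do not apply to a posterior, which thresholds no coefficients: it mixes over a continuum of nearly collinear kernels, with noisy data and unknown variance.

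The first part of the paper bridges this gap. We prove that the posterior ignores any component of the true function whose Fourier coefficients are uniformly small, even if that component is large in norm. The second part constructs functions for which this has visible consequences. We obtain the exact $L^p$ rates, the exact smoothness needed for pointwise consistency, and divergence almost everywhere. Throughout, the design is a regular grid.

\section{Location-modulation mixtures}\label{sec:prior}

After rescaling, the covariates lie in $I=[-1/2,1/2]^d$. The window, or mother function, is a function $g\in C^\infty(\R^d)$ that is positive on $I$ and satisfies $|g|\le1$. We call it \emph{Gaussian} if $g(x)=\exp(-\tau|x|^2)$ for some $\tau>0$. For $\theta=(\xi,\mu,\phi)\in\mathcal X:=\R^d\times[-1,1]^d\times[0,\pi/2]$, put
\[
K_\theta(x)=g(x-\mu)\cos(\xi\cdot(x-\mu)+\phi).
\]
In \eqref{eq:mix} we take $Q=\sum_iu_i\delta_{\theta_i}$, where the $(u_i,\theta_i)$ form a Poisson process with intensity
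\[
\nu(du\,d\theta)=\alpha|u|^{-1}\exp(-\eta|u|)\,du\,F(d\theta),\qquad\alpha,\eta>0.
\]
Here $F$ is a probability measure on $\mathcal X$ such that, for some $a_0,a_1>0$,
\begin{equation}\label{eq:F}
F(\theta':|\theta'-\theta|\le\epsilon)\ge a_0\big(\epsilon/(1+|\xi|)\big)^{a_1}\qquad(\theta\in\mathcal X,\ 0<\epsilon<1).
\end{equation}
This follows from the small ball assumptions of \citet{NB}. Their tail assumptions are not needed.

\section{Rates of convergence}

\subsection{Notations}
\begin{itemize}
\item We write $n=m^d$, $G_n=m^{-1}\Z^d\cap[-1/2,1/2)^d$ and $t_n=\sqrt{\log n/n}$. For $x\in I$, $x^{(n)}$ is a nearest point of $G_n$.
\item We put $\langle u,v\rangle_n=n^{-1}\sum_{x\in G_n}u(x)\overline{v(x)}$, with norm $\|\cdot\|_n$. For $0<\kappa\le1/4$, let $D_\kappa=[-1/2+\kappa,1/2-\kappa]^d$ and $\|v\|_{p,\kappa}^p=n^{-1}\sum_{x\in G_n\cap D_\kappa}|v(x)|^p$. For $p=\infty$ we take the maximum over $G_n\cap D_\kappa$.
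\item We put $e(y)=\exp(2\pi iy)$, $e_\ell(x)=e(\ell\cdot x)$ and
\[
[r]_n=\max_{\ell\in\Z^d}|\langle r,e_\ell\rangle_n|.
\]
Parseval's identity gives $\|r\|_n\le\sqrt n\,[r]_n$.
\item $\mathcal T_n(k)$ is the set of real functions $\sum c_\ell e_\ell$ with at most $k$ terms, where $\ell\in\frac12\Z^d$, $|\ell|_\infty\le n$ and $|c_\ell|\le\log n$.
\item $\C^\beta$ is the H\"older space on $I$. For integer $\beta$, the derivatives of order $\beta-1$ are required to be Lipschitz. A \emph{cutoff} is a smooth function with values in $[0,1]$ supported in the interior of $I$. Constants $C$ may change from line to line.
\end{itemize}

\subsection{The model}
We observe
\[
Y(x)=f_0(x)+W(x),\qquad x\in G_n,
\]
with independent $\mathcal N(0,\sigma_0^2)$ errors $W(x)$. Under the prior $\Pi$, the function $f$ is as in Section~\ref{sec:prior}. The noise level $\sigma$ is independent of $Q$, and has any law on $(0,\infty)$ whose support contains $\sigma_0$. Events $A_n$ hold \emph{with high posterior probability} (w.h.p.p.) if $\E_{f_0}\Pi(A_n\mid Y)\to1$. Errors are measured only at design points, so none of the failures below comes from interpolation.

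\subsection{A general result}\label{sec:general}
Set $L_n=1$ if $g$ is Gaussian. Otherwise set $L_n=n^\rho$, with $\rho>0$ fixed and arbitrarily small.

\begin{theorem}\label{thm:general}
Fix $\gamma\in(0,1)$ and $\kappa$. There are $c_*,C_*>0$, depending only on $\gamma,\kappa,\rho,d,\sigma_0$ and the prior, and for each $f_*\in C(I)$ there is $\zeta>0$, with the following property. Let $f_0$, which may depend on $n$, satisfy $\|f_0-f_*\|_\infty\le\zeta$. Suppose that along a sequence of sample sizes
\[
f_0/g=s+r+b\quad\text{on }G_n,
\]
where $s\in\mathcal T_n(k)$ with $n^\gamma\le k\le n$, the function $r$ is real and vanishes outside $D_\kappa$, and
\[
[r]_n\le c_*t_n/L_n,\qquad\|b\|_n\le t_n\sqrt k.
\]
Then along this sequence, w.h.p.p.,
\[
\|f-gs\|_n\le C_*t_n\sqrt k,\qquad\|f-gs\|_{\infty,\kappa}\le C_*L_nt_nk.
\]
\end{theorem}

With $r=0$ this is a contraction theorem of the usual kind. In general $r$ may be much larger than both error bounds. The theorem then identifies the error of the posterior: it is close to $-gr$.

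\subsection{Results}
For $\beta>0$ and $2\le p\le\infty$, define
\[
\epsilon_{n,p}=(\log n/n)^{(\beta-d/2+d/p)/(2\beta+d)}.
\]

\begin{theorem}\label{thm:rate}
Fix $\beta$ and $\kappa$, and let $g$ be Gaussian.
\begin{enumerate}
\item For each $f_0\in\C^\beta$ there is $M$ such that w.h.p.p.\ $\|f-f_0\|_{p,\kappa}\le M\epsilon_{n,p}$ for all $p\in[2,\infty]$.
\item For each positive sequence $M_n\to0$ there are $f_0\in\C^\beta$ and a subsequence along which, w.h.p.p.,
\[
f(0)-f_0(0)\ge M_n\epsilon_{n,\infty},\qquad\|f-f_0\|_{p,\kappa}\ge M_n\epsilon_{n,p}\quad\text{for all }p\in[2,\infty].
\]
\end{enumerate}
For general $g$ and any $\epsilon>0$, both statements hold with $n^\epsilon$ in place of $M$ and $M_n=n^{-\epsilon}$.
\end{theorem}

The minimax exponent on H\"older balls is $\beta/(2\beta+d)$ for every $p$ \citep{Stone}. Thus the optimality found by \citet[Theorem~4]{NB} is lost as soon as $p>2$, whatever the smoothness and the window. The next theorem settles the critical case $\beta=d/2$. It also shows that the failure can persist for all large $n$, in a region where $f_0$ is zero.

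\begin{theorem}\label{thm:spike}
Let $g$ be Gaussian.
\begin{enumerate}
\item There is $f_0\in\bigcap_{\beta<d/2}\C^\beta$, vanishing near $0$, such that w.h.p.p.\ $f(0)\ge\log n$.
\item If $d$ is odd, there is $f_0\in\C^{d/2}$, vanishing near $0$, such that w.h.p.p.\ $f(0)\ge1$.
\item If $d$ is even and $f_0\in\C^{d/2}$, then for all $\kappa$ and $\epsilon>0$, w.h.p.p.\ $\|f-f_0\|_{\infty,\kappa}\le\epsilon$.
\end{enumerate}
\end{theorem}

So the posterior is consistent at interior points for every $f_0\in\C^\beta$ exactly when $\beta>d/2$, or $\beta=d/2$ with $d$ even. In cases (1) and (2), an equal-tailed credible interval for $f(0)$ of any fixed level has coverage tending to zero.

For every continuous $f_0$ the posterior is consistent in $\|\cdot\|_n$ (Lemma~\ref{lem:cons}). Even so, the set where it fails is typically of full measure.

\begin{theorem}\label{thm:ae}
Let $g$ be Gaussian. For every $f_0$ in a dense $G_\delta$ subset of $C(I)$, and for Lebesgue almost every $x\in I$, there is a sequence of sample sizes, with $m$ a power of two, along which
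\[
\E_{f_0}\Pi\big(|f(x^{(n)})|>M\mid Y\big)\to1\qquad\text{for every }M.
\]
\end{theorem}

This resembles the generic inconsistency of \citet{Freedman}, but here the posterior is globally consistent at the very functions where it fails. No H\"older function has the property in Theorem~\ref{thm:ae}. Indeed, the expected posterior probability of $\{|f-f_0|(x^{(n)})>\epsilon,\ \|f-f_0\|_{2,\kappa}\le M\epsilon_{n,2}\}$ has integral $O(\epsilon_{n,2}^2)$ over any closed cube interior to $D_\kappa$. This is summable over dyadic $m$, and Theorem~\ref{thm:rate}(1) applies.

\section{Proofs of Section~\ref{sec:general}}

From now on $t=t_n$ and $n$ is large. Let $\mathcal V_n(N)$ be the set of sums $\sum_{i\le N}u_iK_{\theta_i}$ with $\sum|u_i|\le2n^2$.

\subsection{An inequality for finite mixtures}
The weights of a mixture can be far larger than its norm, because kernels can nearly cancel. The following bound is insensitive to this. For Gaussian $g$ it extends the Nikolskii inequality for shift-invariant spaces of \citet{BE}, whose averaging argument we use.

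\begin{lemma}\label{lem:nik}
If $v\in\mathcal V_n(N)$, and $r$ is real and vanishes outside $D_\kappa$, then
\[
|\langle r,v\rangle_n|\le CL_n\sqrt N\,[r]_n(\|v\|_n+1/n).
\]
The same bound holds for $|\langle gr,v\rangle_n|$. Moreover, $\|v\|_{\infty,\kappa}\le CL_n\sqrt N(\|v\|_n+1/n)$.
\end{lemma}

\begin{proof}
Let $\chi$ be a cutoff equal to one on $D_\kappa$. Since $gr=\chi gr$ and $\chi g$ has an absolutely summable Fourier series on $I$, we have $[gr]_n\le C[r]_n$. Also $[n\mathbf 1_{\{x\}}]_n=1$ for $x\in G_n$. It therefore suffices to prove the first bound.

Suppose $g$ is Gaussian. Then $h=v/g$ lies in the complex span $V$ of the functions $\exp((2\tau\mu_i\pm\mathrm i\xi_i)\cdot x)$. This space is translation invariant and has dimension at most $2N$. Let $B=G_n\cap[0,\kappa)^d$, so that $|B|\ge\kappa^dn$. The squared moduli of an orthonormal basis of $V|_B\subset\ell^2(B)$ have total sum at most $2N$. By Cauchy--Schwarz, some $y_0\in B$ therefore satisfies
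\[
|q(y_0)|^2\le\frac{2N}{|B|}\sum_{y\in B}|q(y)|^2\qquad\text{for all }q\in V.
\]
Apply this to $q(y)=n^{-1}\sum_x(gr)(x)h(x+y-y_0)$, for which $q(y_0)=\langle r,v\rangle_n$. If $x\in G_n\cap D_\kappa$ and $y\in B$, then $x+y-y_0\in G_n$. So on $B$, $q$ agrees with a translate of the cyclic correlation of $gr$ and $h|_{G_n}$. Parseval's identity gives $\sum_B|q|^2\le n[gr]_n^2\|h\|_n^2$. Since $\|h\|_n\le C\|v\|_n$, the bound follows.

For general $g$, the $\ell$th Fourier coefficient of $\chi K_\theta$ is at most $C_A\sum_\pm(1+|\ell\pm\xi/2\pi|)^{-A}$ in modulus, for every $A$, uniformly in $\theta$. For each kernel keep the frequencies within $n^{2\rho/d}$ of $\pm\xi/2\pi$. This gives a trigonometric polynomial $h$ with at most $CNL_n^2$ terms and $\|\chi v-h\|_\infty\le Cn^{-2}$. Its discrete Fourier transform has at most that many nonzero entries, so $|\langle r,h\rangle_n|\le CL_n\sqrt N[r]_n\|h\|_n$. The remainder contributes at most $Cn^{-3/2}[r]_n$.
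\end{proof}

\subsection{Sieve construction}
Define $N=\#\{i:|u_i|>n^{-3}\}$ and
\[
\mathcal B_n=\Big\{\sum_i|u_i|>n^2\Big\}\cup\Big\{\sum_{i:|u_i|\le n^{-3}}|u_i|>1/n\Big\}.
\]

\begin{lemma}\label{lem:sieve}
We have $\Pi(\mathcal B_n)\le C\exp(-n^2/C)$, and $\Pi(N\ge j)\le n^{-\gamma j/2}$ for all $j\ge n^\gamma$.
\end{lemma}

\begin{proof}
The total weight has a Gamma law with parameters $(2\alpha,\eta)$. By Campbell's formula, the sum $S$ of the small weights satisfies $\E\exp(n^3S)\le\exp(4\alpha)$. Markov's inequality gives the first claim. The variable $N$ is Poisson with mean $O(\log n)$, so $\Pi(N\ge j)\le(C\log n/j)^j$.
\end{proof}

\begin{lemma}\label{lem:noise}
On an event $\Omega_n$ of probability tending to one, $\|W\|_n\le2\sigma_0$ and
\[
|\langle W,v\rangle_n|\le C(t\sqrt j\,\|v\|_n+1/n)\qquad\text{for all }j\ge1,\ v\in\mathcal V_n(j).
\]
\end{lemma}

\begin{proof}
On $G_n$, each kernel equals $g(x-\mu)\cos(\xi'\cdot x+\phi')$ for some $\xi'\in[0,2\pi m]^d$ and $\phi'\in[0,2\pi]$. The kernels therefore have a uniform $n^{-3}$-net on $G_n$ of size at most $n^A$, for a constant $A$. If $\mathsf P$ is the orthogonal projection onto the span of $j$ net elements, then $n\|\mathsf PW\|_n^2/\sigma_0^2$ is chi-squared with at most $j$ degrees of freedom. It exceeds $4(A+2)j\log n$ with probability at most $2^{j/2}n^{-(A+2)j}$. By a union bound, $\|\mathsf PW\|_n\le Ct\sqrt j$ for all $j$ and $\mathsf P$, with probability tending to one. Each $v\in\mathcal V_n(j)$ is within $2/n$ of some $v'$ in such a span, and
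\[
\langle W,v\rangle_n=\langle\mathsf PW,v\rangle_n+\langle W-\mathsf PW,v-v'\rangle_n.\qedhere
\]
\end{proof}

\subsection{Kullback--Leibler property}

\begin{lemma}\label{lem:mass}
If $s\in\mathcal T_n(k)$ and $1\le k\le n$, then $gs$ is a sum of at most $2k$ kernels with weights bounded by $\log n$, and $\Pi(\|f-gs\|_\infty\le1/n)\ge n^{-Ck}$.
\end{lemma}

\begin{proof}
Taking real parts gives $gs=\sum_jw_jK_{\theta_j}$, with $|w_j|\le\log n$ and distinct $\theta_j$ of the form $(2\pi\ell,0,0)$ or $(2\pi\ell,0,\pi/2)$. Put $\epsilon=n^{-5}$. Choose an interval of length $\epsilon$ that lies within $2\epsilon$ of $w_j$ and misses $[-\epsilon,\epsilon]$, and let $A_j$ be its product with the $\epsilon$-ball around $\theta_j$. The $A_j$ are disjoint, and $\nu(A_j)\ge n^{-C}$ by \eqref{eq:F}.

Require exactly one Poisson point in each $A_j$, no other point with $|u|>\epsilon$, and $\sum_{|u_i|\le\epsilon}|u_i|\le4\alpha\epsilon$. The last sum has mean at most $2\alpha\epsilon$. By independence, the event has probability at least
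\[
\tfrac12\exp(-\nu(|u|>\epsilon))\prod_j\nu(A_j)\ge n^{-Ck}.
\]
Near $\theta_j$ the kernel is $Cn$-Lipschitz in $\theta$. So on this event $\|f-gs\|_\infty\le Ckn\epsilon\log n\le1/n$.
\end{proof}

The next lemma is a version of the classical argument of \citet{Schwartz}.

\begin{lemma}\label{lem:cons}
For $f_*\in C(I)$ and $c>0$ there is $\zeta\in(0,1)$ such that, if $\|f_0-f_*\|_\infty\le\zeta$ for all $n$, then w.h.p.p.\ $|\sigma_0^2/\sigma^2-1|\le c$ and $\|f-f_0\|_n\le c$.
\end{lemma}

\begin{proof}
Put $\lambda=\sigma_0^2/\sigma^2$, $A=\|Y-f\|_n^2/\sigma_0^2$, $\Delta=\|f-f_0\|_n$ and $\Psi(y)=y-1-\log y\ge0$. The likelihood ratio $\Lambda$ against $(f_0,\sigma_0)$ satisfies
\[
(2/n)\log\Lambda=-\Psi(\lambda A)-\log A+(\|W\|_n^2/\sigma_0^2-1).
\]
Fix a small $a>0$. If $\zeta$ is small enough, then with probability tending to one the right side exceeds $-a/8$ on $\{\|f-f_*\|_\infty\le\zeta,\ |\sigma-\sigma_0|\le\zeta\}$. This set has positive prior mass, by the Stone--Weierstrass theorem and Lemma~\ref{lem:mass}. Hence $\int\Lambda\,d\Pi\ge\exp(-an/8)$ with probability tending to one.

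It follows that $\{\Lambda<\exp(-an/4)\}$ has vanishing posterior mass. So does $\mathcal B_n\cup\{N>an/\log n\}$, because $\E\Lambda=1$ and its prior mass is $O(\exp(-an/4))$ by Lemma~\ref{lem:sieve} with $\gamma=1/2$. Outside these sets, using Lemma~\ref{lem:noise} and $\langle W,f_0\rangle_n=o_P(1)$,
\begin{gather*}
\Psi(\lambda A)+\log A\le a/2+o_P(1),\\
|\sigma_0^2(A-1)-\Delta^2|\le C\sqrt a(\Delta+\|f_*\|_\infty+1)+o_P(1),
\end{gather*}
with uniform remainders. The first line gives $A\le\exp(a/2)+o_P(1)$. The second then shows that $\Delta$ and $|A-1|$ are small with $a$. Returning to the first, so is $|\lambda A-1|$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}
Write $c=c_*\le1/2$; it will be chosen last, and the other constants do not depend on it. Put
\[
Z=Y-gs=W+gr+gb,\qquad v=f-gs,\qquad X=\frac n{\sigma_0^2}\Big(\langle Z,v\rangle_n-\frac12\|v\|_n^2\Big).
\]
Given $\sigma$, the posterior of $Q$ has density proportional to $\exp(\lambda X)$ with respect to its prior, where $\lambda=\sigma_0^2/\sigma^2$. By Lemma~\ref{lem:cons}, it suffices to bound this conditional posterior uniformly over $|\lambda-1|\le c$.

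On $\Omega_n$ we have $\|Z\|_n\le C\sqrt{\log n}$. Thus $|X|\le C\sqrt{\log n}$ when $\|v\|_\infty\le1/n$, and Lemma~\ref{lem:mass} gives
\begin{equation}\label{eq:den}
\int\exp(\lambda X)\,d\Pi\ge n^{-C_1k}.
\end{equation}
Since $X\le n\|Z\|_n^2/(2\sigma_0^2)\le Cn\log n$, Lemma~\ref{lem:sieve} shows that $\mathcal B_n$ is negligible. We now work outside $\mathcal B_n$.

There $v$ is uniformly within $1/n$ of $\mathcal V_n(N+2k)$. Put $S=N+k$. Lemma~\ref{lem:nik} and $\|gr\|_n\le c\sqrt{\log n}$ give
\begin{equation}\label{eq:bias}
|\langle gr+gb,v\rangle_n|\le Cc\,(t\sqrt S\|v\|_n+t^2S)+t\sqrt k\|v\|_n.
\end{equation}
With Lemma~\ref{lem:noise}, this yields $\sigma_0^2X\le CS\log n-n\|v\|_n^2/4$ on $\Omega_n$. For a large constant $M$, we then have $\exp(\lambda X)\le n^{-(C_1+1)k}$ whenever $\|v\|_n>Mt\sqrt S$. By \eqref{eq:den}, this region is negligible too.

It remains to bound $N$. For $H\ge1$, consider
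\[
\mathcal A=\mathcal B_n^c\cap\{\|v\|_n\le Mt\sqrt S,\ N>Hk\},
\]
a set that does not depend on the data. We have $\exp(\lambda X)\le1+\exp((1+c)X)$. For $Q\in\mathcal A$, integrating over the noise and using \eqref{eq:bias} gives
\[
\E\exp((1+c)X)=\exp\Big\{\frac{n(1+c)}{\sigma_0^2}\Big(\langle gr+gb,v\rangle_n+\frac c2\|v\|_n^2\Big)\Big\}\le n^{C_2(c+H^{-1/2})N}.
\]
Choose $H$ and $c$ so that $C_2(c+H^{-1/2})\le\gamma/8$ and $\gamma H/4\ge C_1+1$. By Lemma~\ref{lem:sieve},
\[
\E\sup_{|\lambda-1|\le c}\int_{\mathcal A}\exp(\lambda X)\,d\Pi\le\sum_{j>Hk}2n^{-3\gamma j/8}\le n^{-(C_1+1)k}.
\]
So $\mathcal A$ is negligible, by \eqref{eq:den}. Hence w.h.p.p.\ $N\le Hk$ and $\|v\|_n\le Mt\sqrt{(H+1)k}$. Lemma~\ref{lem:nik} gives the bound on $\|v\|_{\infty,\kappa}$.\qed

\section{Proofs of Theorems~\ref{thm:rate} and \ref{thm:spike}}

\subsection{Approximation of functions}
Let $f_0\in\C^\beta$. By Whitney's theorem and multiplication by a bump function, $f_0/g$ extends to a $\beta$-H\"older function $\Phi$ with period $2$ in each variable. Let $V_R\Phi$ be its de la Vall\'ee Poussin mean, which reproduces degree $R$ and has degree below $2R$ in each variable. It has at most $(4R)^d$ terms and bounded coefficients. Jackson's theorem gives $\|\Phi-V_R\Phi\|_\infty\le CR^{-\beta}$. In the next two proofs we apply Theorem~\ref{thm:general} with $s=V_R\Phi$, $r=0$ and $b=\Phi-s$.

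\begin{proof}[Proof of Theorem~\ref{thm:rate}(1)]
Take $R=\lceil t^{-2/(2\beta+d)}\rceil$ and $k=C'R^d$, with $C'$ large enough that $\|b\|_n\le t\sqrt k$. Then w.h.p.p.\ $\|f-f_0\|_n\le CR^{-\beta}$ and $\|f-f_0\|_{\infty,\kappa}\le CL_nR^{d/2-\beta}$. Interpolation gives $\|f-f_0\|_{p,\kappa}\le CL_n\epsilon_{n,p}$. For general $g$, take $\rho<\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spike}(3)]
Since $d/2$ is an integer, $\Phi$ belongs to the Sobolev space $H^{d/2}$. Hence $\|\Phi-V_R\Phi\|_{L^2}=o(R^{-d/2})$. Take $R=\lceil(\epsilon/t)^{1/d}\rceil$, $k=(4R)^d$ and $m'=\lfloor m/4\rfloor$. Parseval's identity on the grid $m^{-1}\Z^d\cap[-1,1)^d$ gives
\[
\|b\|_n\le\|\Phi-V_{m'}\Phi\|_\infty+C\|V_{m'}\Phi-V_R\Phi\|_{L^2}=o(R^{-d/2}),
\]
while $t\sqrt k\ge\epsilon R^{-d/2}$. Theorem~\ref{thm:general}, with $\gamma=1/3$, gives $\|f-f_0\|_{\infty,\kappa}\le4^dC_*\epsilon+o(1)$ w.h.p.p., and $\epsilon$ is arbitrary.
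\end{proof}

\subsection{Sparse copies of the Dirichlet kernel}
We construct two nearly equal spikes, one with many small coefficients and one with fewer large ones. Their difference is small, but the posterior will retain only the second.

Fix a smooth probability density $w$ supported in $[-1,1]$ and positive on $[-1/2,1/2]$. For $0<\delta\le1/4$, put $w_\delta(y)=\delta^{-1}\sum_{j\in\Z}w((y-j)/\delta)$ and $A_\delta=\delta^{-1-d/2}$. With sums over $\ell\in\{1,\dots,R\}^d$, define
\[
U_R=R^{-d}\sum_\ell\Re e_\ell,\qquad T_{R,\delta}=R^{-d}\sum_\ell w_\delta(|\ell|^2/R)\Re e_\ell,\qquad P_{R,\delta}=T_{R,\delta}-U_R.
\]
Note that $U_R(0)=1$, and $U_R(x)\ge1/2$ for $|x|_\infty\le1/(6dR)$. Fix a cutoff $\chi_0$ supported in $D_{1/4}$ and equal to one on $[-1/8,1/8]^d$.

\begin{proposition}\label{pro:block}
Suppose $\delta\le1/8$ and $R^{d/2}\ge A_\delta$. For a constant $C_0$ independent of $R,\delta,n$, the polynomial $T_{R,\delta}$ has at most $C_0\delta R^d$ terms and $\|P_{R,\delta}\|_\infty\le C_0A_\delta R^{-d/2}$. If $R\le m$, then also
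\[
\|P_{R,\delta}\|_n\le C_0(\delta R^d)^{-1/2},\quad[\chi_0U_R]_n\le C_0R^{-d},\quad\|(1-\chi_0)U_R\|_n\le C_0R^{-(d+1)/2}.
\]
\end{proposition}

\begin{proof}
Van der Corput's second derivative test \citep[Theorem~2.2]{GK} gives $|\sum_{a=1}^Re(ja^2/R+ay)|\le C\sqrt{|j|R}$ for integers $j\ne0$ and all real $y$. Since $w_\delta(y)-1=\sum_{j\ne0}\widehat w(\delta j)e(jy)$,
\[
\|P_{R,\delta}\|_\infty\le CR^{-d/2}\sum_{j\ne0}|\widehat w(\delta j)||j|^{d/2}\le CA_\delta R^{-d/2}.
\]
The function $\delta w_{2\delta}$ is bounded below on the support of $w_\delta$. So the number of terms of $T_{R,\delta}$ is at most $C\delta R^dT_{R,2\delta}(0)\le C\delta R^d$, by the estimate just proved.

If $R\le m$, the $e_\ell$ in these sums are orthonormal on $G_n$. Together with $w_\delta\le C/\delta$, this bounds $\|P_{R,\delta}\|_n$. It also gives $[U_R]_n\le R^{-d}$, and multiplication by $\chi_0$ costs a constant. Finally, $U_R$ is the real part of a product of $d$ factors $R^{-1}\sum_{a=1}^Re(ax_i)$. Each has grid norm $R^{-1/2}$ and is $O(1/R)$ for $1/8\le|x_i|\le1/2$. This gives the last bound.
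\end{proof}

\subsection{Lower bounds}
In this subsection Theorem~\ref{thm:general} is used with $\kappa=1/4$.

\begin{proof}[Proof of Theorem~\ref{thm:rate}(2)]
We choose integers $R_1<R_2<\cdots$ inductively, increasing as fast as needed. For Gaussian $g$, let $\delta_i=\delta$ be a small constant and put $a=\rho=0$. For general $g$, let $\delta_i=R_i^{-a}$ with $0<a\le1/(2d+4)$, and take $\rho$ so small that
\[
\vartheta:=\frac{2\beta+d+(2+d)a}{1+2\rho}>d,\qquad2\rho\vartheta<a.
\]
Write $U_i,T_i,P_i$ for the polynomials with parameters $(R_i,\delta_i)$, and set
\[
h_i=2^{-i}A_{\delta_i}^{-1}R_i^{d/2-\beta},\qquad f_0=g\sum_ih_iP_i.
\]
By Bernstein's inequality and Proposition~\ref{pro:block}, $\|h_iP_i\|_{\C^\beta}\le C2^{-i}$. Thus $f_0\in\C^\beta$.

Take $\gamma=1/(4\beta+2d+1)$, and choose a sample size $n=n_i$ with
\[
C_0h_iR_i^{-d}\le c_*t/L_n\le2C_0h_iR_i^{-d}.
\]
If $2^i=R_i^{o(1)}$, then $n=R_i^{\vartheta+o(1)}$, where $\vartheta=2\beta+d$ in the Gaussian case. So eventually $R_i\le m$, and $k=\lceil2C_0\delta_iR_i^d\rceil$ lies in $[n^\gamma,n]$. Decompose $f_0/g$ as
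\[
s=\sum_{j<i}h_jP_j+h_iT_i,\qquad r=-h_i\chi_0U_i,\qquad b=-h_i(1-\chi_0)U_i+\sum_{j>i}h_jP_j.
\]
If $R_i$ is large relative to $R_{i-1}$, then $s$ has at most $k$ terms. Its coefficients are bounded, so $s\in\mathcal T_n(k)$. The choice of $n$ gives $[r]_n\le c_*t/L_n$. Choose $R_{i+1}^{-\beta}\le h_iR_i^{-(d+1)/2}$. Then $\|b\|_n\le Ch_iR_i^{-(d+1)/2}=o(t\sqrt k)$, because $\delta_iR_i\to\infty$.

Since $gs-f_0=h_igU_i+o(h_i)$ uniformly, Theorem~\ref{thm:general} gives, w.h.p.p.,
\[
\|f-f_0-h_igU_i\|_{\infty,1/4}\le(CL_n^2\delta_i+o(1))h_i.
\]
Here $C$ does not depend on $\delta$. In the Gaussian case we fix $\delta$ with $C\delta<\frac14\min_Ig$. In the general case $L_n^2\delta_i\to0$. Either way, $f-f_0\ge\frac14h_i\min_Ig$ at all grid points with $|x|_\infty\le1/(6dR_i)$. These include $0$ and form a proportion at least $(6dR_i)^{-d}$ of $G_n$. Hence $\|f-f_0\|_{p,\kappa}\ge h_iR_i^{-d/p}/C$.

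In the Gaussian case $t\asymp2^{-i}R_i^{-\beta-d/2}$, so $h_iR_i^{-d/p}\ge4^{-i}\epsilon_{n,p}/C$. It suffices to take $R_i$ so large that $M_{n_i}\le5^{-i}$. In the general case
\[
h_iR_i^{-d/p}=n^{-(\beta-d/2+d/p+(1+d/2)a)/\vartheta+o(1)},
\]
and the exponent tends to that of $\epsilon_{n,p}$, uniformly in $p$, as $a,\rho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spike}(1) and (2)]
We now let many spikes add up. Fix a large integer $l$ and put $\delta=2^{-ld}$. Constants $C$ will not depend on $l$, although the required size of $n$ may. Write $U_j,T_j,P_j$ for the polynomials with parameters $(2^j,\delta)$. Put $h_j=j$ in case (1) and $h_j=1$ in case (2). Let $\Phi=\sum_jh_jP_j$, summed over the $j$ with $2^{jd/2}\ge A_\delta$.

Since $P_j$ has degree $2^j$ and $\|P_j\|_\infty\le C_0A_\delta2^{-jd/2}$, Bernstein's inverse theorem gives $\Phi\in\C^\beta$ for all $\beta<d/2$. In case (2) it gives $\Phi\in\C^{d/2}$, because $d/2$ is not an integer. Choose a cutoff $\chi$ equal to one near $0$ with $\|\chi\|_{L^2}<1/A_\delta$, and set $f_0=g(1-\chi)\Phi$.

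For a small constant $c_1$, let $J$ be the least positive integer with $h_J2^{-Jd}\le c_1t$. Then
\begin{equation}\label{eq:J}
2^{Jd}=n^{1/2+o(1)},\qquad t2^{Jd}\le2^dh_J/c_1.
\end{equation}
Split $\Phi=\Phi_-+\Phi_+$ according to whether $j\le J$ or $j>J$, and let $\mathcal J=\{J+1,\dots,J+l\}$. Let $\psi$ be the Fourier partial sum of $1-\chi$ of degree $2^J$, so that $\|1-\chi-\psi\|_\infty=O(1/n)$. Put
\begin{gather*}
s=\psi\Phi_-+\sum_{j\in\mathcal J}h_jT_j,\qquad r=-\chi_0\sum_{j\in\mathcal J}h_jU_j,\\
b=(1-\chi-\psi)\Phi_--\chi\Phi_+-(1-\chi_0)\sum_{j\in\mathcal J}h_jU_j+\sum_{j>J+l}h_jP_j.
\end{gather*}
Because $\delta2^{ld}=1$, we have $s\in\mathcal T_n(k)$ with $k=C2^{Jd}$. Also $[r]_n\le Ch_J2^{-Jd}\le Cc_1t$.

Each of the four terms of $b$ has grid norm at most $Ch_J2^{-Jd/2}$. This is clear for the first. For the second use $\|\chi\|_n\|\Phi_+\|_\infty$, and for the third use Proposition~\ref{pro:block}. In the fourth, use $\|P_j\|_n\le C_0(\delta2^{jd})^{-1/2}$ when $2^j\le m$; the remaining indices contribute $O(n^{-1/2}\log n)$ by the uniform bound. Thus $\|b\|_n\le Cc_1t\sqrt k$.

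We can therefore fix $c_1$, independently of $l$, so that Theorem~\ref{thm:general} applies with $\gamma=1/3$. Since $g(0)=1$ and $s(0)=\sum_{j\in\mathcal J}h_j+o(1)$, it follows from \eqref{eq:J} that w.h.p.p.\ $f(0)\ge(l-C)h_J$. Take $l\ge C+2d$, and note that $2dJ\sim\log n/\log2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ae}}

\subsection{Divergent sums with separated coefficients}
Theorem~\ref{thm:general} cannot distinguish Fourier coefficients of comparable size. We therefore need a form of the phenomenon of \citet{K96,K99} in which each omitted part is extremely flat relative to the part retained. Like K\"orner, we start from a rearrangement theorem of Olevski\u\i\ (Proposition~\ref{pro:ol}) and then impose the desired order on the sizes of the coefficients.

\begin{proposition}\label{pro:sep}
For $M,\epsilon>0$ there is $q$ with the following property. For every $\omega>0$ there are trigonometric polynomials $\varphi_1,\dots,\varphi_q$ on $\T=\R/\Z$ and positive integers $N_1,\dots,N_q$ such that:
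\begin{enumerate}
\item $\|\varphi_q\|_\infty\le1$, and $\max_j|\varphi_j|>M$ on a set of measure greater than $1-\epsilon$;
\item $\varphi_j$ has at most $N_j$ terms, and all coefficients of $\varphi_q-\varphi_j$ have modulus at most $\sqrt{\omega/N_j}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\sum_{i\le q}c_ie(\nu_iy)$ from Proposition~\ref{pro:ol}, with parameters $M+1$ and $\epsilon/2$. Note that $|c_i|\le1$. Let $p_1>\dots>p_q$ be odd primes larger than all $|\nu_i-\nu_j|$. On $\T^{q+1}$, put $\Gamma_l=\lfloor p_ly_l\rfloor^2/p_l$ for $1\le l\le q$, and
\[
H_i(y_0,\dots,y_q)=c_ie(\nu_iy_0)\prod_{l=1}^qe\big((\nu_i-\nu_l)\Gamma_l\big).
\]
The variable $z=y_0+\sum_l\Gamma_l$ is uniform on $\T$, and
\[
\sum_{i\le j}H_i=e\Big(-\sum_l\nu_l\Gamma_l\Big)\sum_{i\le j}c_ie(\nu_iz).
\]
So the moduli of the partial sums have the same joint law as before.

In $H_i$, the factor with $l=i$ equals one. By the evaluation of quadratic Gauss sums, each factor with $l\ne i$ has $a$th Fourier coefficient of modulus at most $p_l^{-1/2}\min(1,p_l/|a|)$. Its Fej\'er mean, with multipliers $(1-|a|/(Lp_l))_+$ for an integer $L$, thus has squared $L^2$ error at most
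\[
\sum_{0<|a|\le Lp_l}\frac1{L^2p_l}+\sum_{|a|>Lp_l}\frac{p_l}{a^2}\le\frac4L.
\]
Let $\widetilde H_i$ be obtained from $H_i$ by taking these means in $y_1,\dots,y_q$, and put $\varphi_j=\sum_{i\le j}\widetilde H_i$. Fej\'er kernels are probability densities, so $\|\varphi_q\|_\infty\le1$ and $\|H_i-\widetilde H_i\|_{L^2}\le2q/\sqrt L$. We can choose $L$, independently of the primes, so that $\sum_i|H_i-\widetilde H_i|\le1$ outside a set of measure $\epsilon/2$. This gives (1).

Let $p_*=p_1\cdots p_q$. The $\widetilde H_i$ have disjoint spectra, since the $\nu_i$ are distinct. Each $\widetilde H_i$ has at most $(2L)^qp_*/p_i$ terms, with coefficients bounded by $(p_i/p_*)^{1/2}$. So (2) holds with $N_j=q(2L)^qp_*/p_j$, provided that $q(2L)^qp_{j+1}/p_j\le\omega$ for all $j<q$. Choose the primes accordingly, and pass to $\T$ by Proposition~\ref{pro:sub}.
\end{proof}

\subsection{The category argument}
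Call $n$ dyadic if $m$ is a power of two. For an integer $M\ge1$, put
\[
\pi_n(x)=\E_{f_0}\Pi(|f(x^{(n)})|\le M\mid Y).
\]
Let $\mathcal O_M$ consist of those $f_0\in C(I)$ for which the set
\[
\{x:\pi_n(x)<1/M\text{ for some dyadic }n\ge M\}
\]
has measure greater than $1-2^{-M}$. For fixed $n$, the law of $Y$ is continuous in $f_0$ in total variation. So $\mathcal O_M$ is open, by Fatou's lemma. By the Borel--Cantelli lemma, every $f_0\in\bigcap_M\mathcal O_M$ has the property in the theorem. By Baire's theorem, it remains to show that $\mathcal O_M$ is dense.

Fix $f_*=gs_*$, where $s_*$ is a real trigonometric polynomial with frequencies in $\frac12\Z^d$. Such functions are dense in $C(I)$. Put $\epsilon=2^{-M}/5$. Choose $\kappa$ and a cutoff $\chi$ supported in $D_\kappa$ that equals one outside a subset of $I$ of measure at most $\epsilon$. Take $c_*,C_*,\zeta$ from Theorem~\ref{thm:general} with $\gamma=1/2$; we may take $\zeta<1$ as small as we wish. Apply Proposition~\ref{pro:sep} with $\epsilon$ and
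\[
M'=\frac{M+2+\|s_*\|_\infty}{\zeta\epsilon\min_Ig}.
\]
This fixes $q$. We will choose $\omega$ small and then let an integer $R$ tend to infinity.

Put $E_R(x)=\chi(x)e(R|x|^2/2)$. For a complex number $z$ of modulus one, define
\[
f_j(x)=g(x)\big\{s_*(x)+\zeta\Re\big(zE_R(x)\varphi_j(Rx_1)\big)\big\}\quad(1\le j\le q),\qquad f_0=f_q.
\]
Then $\|f_0-f_*\|_\infty\le\zeta$. If $z$ is uniform on the circle, then $|\Re z|\le\epsilon$ with probability at most $\epsilon$. By Fubini's theorem, for each $R$ we can therefore fix $z$ so that
\begin{equation}\label{eq:big}
\max_{1\le j\le q}|f_j|>M+2\quad\text{outside a set of measure at most }3\epsilon.
\end{equation}

The Fourier transform of $e(R|x|^2/2)$ has constant modulus $R^{-d/2}$. So the Fourier coefficients of $E_R$ on $I$ are bounded by $C_\chi R^{-d/2}$, where $C_\chi=\|\widehat\chi\|_{L^1}$. Let $\widetilde E_R$ be the partial sum over $|\ell|_\infty<R/2$. If $|\ell_i|\ge R/2$, then $|Rx_i-\ell_i|\ge2\kappa|\ell_i|$ on $D_\kappa$. Repeated integration by parts therefore gives $\|E_R-\widetilde E_R\|_\infty=O(R^{-d})$.

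Fix $j$, and let $n=n_j$ be the largest dyadic sample size with
\[
c_*t_n\ge2C_\chi R^{-d/2}\sqrt{\omega/N_j}.
\]
Put $k=3N_jR^d$. Then $t^2k\asymp\omega$, with constants independent of $\omega$ and $j$. As $R\to\infty$ we have $n/\log n\asymp R^d$, so $R=o(m)$ and $\sqrt n\le k\le n$. Decompose $f_0/g$ as
\begin{gather*}
s=s_*+\zeta\Re\big(z\widetilde E_R\,\varphi_j(Rx_1)\big),\qquad r=\zeta\Re\big(zE_R\,(\varphi_q-\varphi_j)(Rx_1)\big),\\
b=\zeta\Re\big(z(E_R-\widetilde E_R)\,\varphi_j(Rx_1)\big).
\end{gather*}
For large $R$ we have $s\in\mathcal T_n(k)$, and $\|b\|_n\le t\sqrt k$ because $\|b\|_\infty\to0$. In the product of $\widetilde E_R$ and $(\varphi_q-\varphi_j)(Rx_1)$, distinct pairs of frequencies have distinct sums. These sums are $O(R)$, so they remain distinct modulo $m$. Hence
\[
[r]_n\le C_\chi R^{-d/2}\sqrt{\omega/N_j}+O(R^{-d})\le c_*t.
\]
Theorem~\ref{thm:general} now gives $\|f-f_j\|_{n_j}^2\le C\omega$ w.h.p.p., with $C$ independent of $\omega$.

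The Lipschitz constant of $f_j$ is $O(R)=o(m)$, so eventually $|f_j(x^{(n_j)})-f_j(x)|\le1$ on $I$. If $|f_j(x)|>M+2$ and $|f(x^{(n_j)})|\le M$, it follows that $|f-f_j|(x^{(n_j)})>1$. Each grid point is nearest to a set of measure at most $2^d/n_j$. Therefore
\[
\int_{\{|f_j|>M+2\}}\pi_{n_j}(x)\,dx\le2^dC\omega+o(1).
\]
Choose $\omega$ with $2^dCqM\omega<\epsilon$. For large $R$, Markov's inequality and \eqref{eq:big} give $\min_j\pi_{n_j}<1/M$ outside a set of measure at most $4\epsilon<2^{-M}$. Thus $f_0\in\mathcal O_M$.\qed

\appendix
\section{Auxiliary results}

Both results here are classical; for the second, see \citet{Ol}. We include proofs of the forms we use.

\begin{proposition}\label{pro:sub}
Let finitely many trigonometric polynomials $\varphi_j$ on $\T^N$ satisfy $\max_j|\varphi_j|>M$ on a set of measure greater than $1-\epsilon$. For a large integer $B$, the same holds on $\T$ after the substitution $y_i=B^iy$. The substitution keeps their distinct frequencies distinct and does not increase supremum norms.
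\end{proposition}

\begin{proof}
For each nonzero $\ell\in\Z^N$, we have $\sum_i\ell_iB^i\ne0$ for large $B$. This separates the frequencies. By Weyl's criterion, it also shows that the law of $(B^iy)_i$ converges weakly to the uniform law. The set in question is open, so the portmanteau theorem applies.
\end{proof}

\begin{proposition}\label{pro:ol}
For $M,\epsilon>0$ there is a polynomial $\sum_{i\le q}c_ie(\nu_iy)$ of supremum norm at most one, with distinct integers $\nu_i$, such that $\max_j|\sum_{i\le j}c_ie(\nu_iy)|>M$ on a set of measure greater than $1-\epsilon$.
\end{proposition}

\begin{proof}
Attach independent uniform variables $y_v\in\T$ to the internal vertices of a binary tree of depth $L$, and put $\varsigma_v=\operatorname{sign}\cos(2\pi y_v)$. Walk from the root to a leaf, going right at $v$ when $\varsigma_v=1$ and left otherwise. The signs met are independent and symmetric. Put $A=\lceil L^{2/3}\rceil$. Let $H_v=\varsigma_v/A$ if the walk visits $v$ and all partial sums of the earlier signs have modulus less than $A$, and let $H_v=0$ otherwise. Then $|\sum_vH_v|\le1$.

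Order the vertices recursively as left subtree, root, right subtree. By Kolmogorov's inequality, with probability at least $1-L/A^2$ no partial sum reaches modulus $A$. In that case, the sum of $H_v$ over the vertices preceding the final leaf is the number of right steps divided by $A$, which is at least $(L-A)/(2A)$. For large $L$, the maximal ordered partial sum thus exceeds $M+1$ with probability greater than $1-\epsilon/2$.

Each $H_v$ depends only on the variables of $v$ and its ancestors, and has mean zero in $y_v$. So the $H_v$ have disjoint spectra. Fej\'er means of a common high order preserve this and the bound on the sum, and approximate each $H_v$ in $L^2$. Apply Proposition~\ref{pro:sub} and list the resulting terms in the order of the vertices.
\end{proof}

\end{document}
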